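# On the Easiest and the Hardest Graphs for Exact Inference in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference asks for every binary node label of a graph, given noisy observations on the edges and possibly on the nodes. Lee, Bello and Honorio (2021) bounded the minimax error from below through the degrees, and from above through the Cheeger constant. We determine how far these bounds can be improved.

Let $f(k)$ be the error in estimating the label of a node of degree $k$ when all other labels are known. We prove that, on every graph and at every noise level, the probability of exact recovery is at most the product of $1-f(\Delta_i)$ over the unknown labels, where $\Delta_i$ is the degree of node $i$. The inequality has no error term and holds even for adaptively chosen measurements. It determines the least number of edges that permits exact recovery up to an additive $o(n)$.

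We also show that the complete bipartite graph $K_{d,n-d}$ is essentially the hardest graph with its Cheeger constant. It has the worst success exponent when $d(1-2p)^2\ge C\log d$, where $p$ is the edge noise. As $d\to\infty$, its exponent is within a factor $1+o(1)$ of the worst, uniformly in $p$.

## 1 Introduction

Structured prediction assigns many interdependent labels at once, as in image segmentation or community detection. In the model of Globerson et al. (2015), each node of a known graph has a binary label. Each edge gives a noisy report of whether its endpoints agree, and each node may give a noisy report of its own label. Efficient algorithms for approximate recovery were given by Globerson et al. (2015) and Foster et al. (2018), and for exact recovery by Bello and Honorio (2019).

Lee, Bello and Honorio (2021) studied exact recovery without computational constraints. Their lower bound on the error combines an Assouad term $f(\Delta_{\max})$, which accounts for one node, with Fano terms, which force a linear number of edges. Their guarantee for the maximum likelihood estimator (MLE) requires a Cheeger constant of order $\log n$.

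Other work locates the recovery threshold to first order. Abbe et al. (2014) proved a sufficient condition in terms of expansion. They also proved a necessary condition for graphs of average degree at most $n^\tau$, which uses an independent set of nodes and loses a factor $1-3\tau/2$. Chen, Suh and Goldsmith (2016) gave conditions that match up to constants on homogeneous graphs. Sharp thresholds are known for Erdős–Rényi graphs (Hajek et al., 2016) and for sampled rings, lines and grids (Chen, Kamath, Suh and Tse, 2016). The last paper explains its thresholds by the heuristic that errors at different nodes are nearly independent.

Our main contribution turns this heuristic into an exact inequality for all graphs: *no graph is easier than independent single-node problems with the same degrees*. Thus the Assouad term of Lee et al. multiplies over all nodes, adjacent or not, without loss. We also prove a reverse inequality, in which the degrees are replaced by the Cheeger constant, and give examples that match both bounds.

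The closest precedent we know for the product bound is the bound of Lomonosov and Polesskii (1971) on the probability that a randomly thinned graph stays connected. That bound corresponds to erasures, whose locations are visible, whereas the errors here are hidden. For the reverse inequality we use the inequality of Harris (1960) and a percolation count of connected sets (Kesten, 1982). At high noise we use interpolation in the style of Guerra and Toninelli (2002), together with Talagrand's positivity principle (Panchenko, 2007).

Section 2 sets up the problem. Section 3 treats edge observations, Section 4 adds node observations, and Section 5 states what remains open. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Exact Inference Problem

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a known connected simple graph on $n\ge2$ nodes, and let $y^*$ be uniform on $\mathcal Y=\{-1,1\}^n$. Each edge observation $X_{ij}$ is $y_i^*y_j^*$, flipped with probability $p\in(0,\frac12)$. Each node observation $c_i$ is $y_i^*$, flipped with probability $q\in(0,\frac12]$. All flips are independent.

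In Regime I only $X$ is given, and $P_1(\mathcal G)$ is the largest achievable probability of returning $y^*$ or $-y^*$. In Regime II both $X$ and $c$ are given, and $P_2(\mathcal G)$ is the largest achievable probability of returning $y^*$. When $q=\frac12$, we have $P_2=P_1/2$.

The MLE with uniform tie-breaking attains these probabilities, and its risk does not depend on $y^*$. Hence $1-P_1$ and $1-P_2$ are the minimax errors.

### 2.2 Graph Terminology

Node $i$ has degree $\Delta_i$. For $S\subseteq\mathcal V$, let $\partial S$ be the number of edges with exactly one endpoint in $S$. The Cheeger constant is
$$\phi_{\mathcal G}=\min_{1\le|S|\le n/2}\frac{\partial S}{|S|}.$$
A set is *connected* if it induces a connected subgraph. The complete bipartite graph $K_{d,n-d}$ joins each of $d$ *hubs* to each of $n-d$ *leaves*. For $n>2d$, its Cheeger constant lies between $d-d^2/(n-2d)$ and $d$ (Fact 1).

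### 2.3 Other Notation

Logarithms are natural, and $a\wedge b=\min\{a,b\}$. We write
$$\delta=1-2p,\qquad \theta=2\sqrt{p(1-p)},\qquad I=-\log\theta,\qquad \beta=\log\frac{1-p}{p},$$
and define $\theta_q$ and $\beta_q$ likewise from $q$. Note that $\theta^2=1-\delta^2$, $I\ge\delta^2/2$ and $\beta\ge2\delta$.

The Bayes error for a uniform bit, given $k$ copies flipped independently with probability $p$, is
$$f_1(k)=\frac12\sum_{j=0}^k\binom kj\Big[p^j(1-p)^{k-j}\wedge(1-p)^jp^{k-j}\Big].$$
Let $f_2(k)$ be the Bayes error when one more copy, flipped with probability $q$, is also given. The Assouad bounds of Lee et al. are exactly $f_1(\Delta_{\max})$ and $f_2(\Delta_{\max})$.

Finally, $\Psi:[1,\infty)\to(0,\infty)$ equals $-\log(1-f_1(k))$ at odd integers $k$ and is linear between consecutive odd integers.

## 3 Regime I: Edge Observations Only

### 3.1 Minimax Lower Bound

**Theorem 1.** *For every graph $\mathcal G$, every $p$ and every node $r$,*
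$$P_1(\mathcal G)\le\prod_{i\ne r}\big(1-f_1(\Delta_i)\big).\tag{1}$$
*More generally, let $\mathcal T$ be any tree on $\mathcal V$, not necessarily a subgraph of $\mathcal G$. For each edge $t$ of $\mathcal T$, let $S_t$ be a component of $\mathcal T-t$. Then*
$$P_1(\mathcal G)\le\prod_{t\in\mathcal T}\big(1-f_1(\partial S_t)\big).\tag{2}$$

The proof, in Appendix A.2, replaces each edge observation by one observation of each endpoint. This never lowers the probability of exact recovery, whatever else has been observed.

**Remark 1.** The replacement is not a data-processing step, since the edge observation is more useful for estimating $y_i^*y_j^*$. Nor can (1) be obtained by considering only single-node errors. The events that $y^*$ beats its single-node flips are positively correlated, so their intersection has probability *at least* the product of their probabilities.

**Corollary 1 (Necessary Condition).** *If $P_1(\mathcal G)\ge1-\varepsilon$, then*
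$$(n-1)\,\Psi\big(2|\mathcal E|/n\big)\le-\log(1-\varepsilon).$$
*In particular, for fixed $\varepsilon<1$ and $p_0>0$, uniformly over $p\in[p_0,\frac12)$,*
$$|\mathcal E|\ge\frac{n}{2I}\Big(\log n-O\big(\sqrt{\log n}\big)\Big).$$

This removes the logarithmic gap of Lee et al. It also avoids the density restriction and the factor $1-3\tau/2$ of Abbe et al. (2014, Theorem 4.1).

### 3.2 Maximum Likelihood Estimator

We now bound the success probability from below. Two of the three bounds assume that an integer $d\ge2$ satisfies
$$d\,(1-2p)^2\ge C_0\log d.\tag{3}$$
This condition does not involve $n$. For fixed $p$, it holds for every large constant $d$.

**Theorem 2.** *There is a universal constant $C_0$ such that the following hold.*

*(a) If (3) holds and $\phi_{\mathcal G}>d-1$, then*
$$P_1(\mathcal G)\ge\prod_{i\in\mathcal V}\big(1-f_1(\Delta_i)-\theta^{3\Delta_i/2}\big).$$

*(b) If (3) holds and $\phi_{\mathcal G}>d-\frac13$, then*
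$$P_1(\mathcal G)\ge\big(1-f_1(d)\big)^n.$$

*(c) For every $\varepsilon>0$ there is $d_0(\varepsilon)$ with the following property. Let $d\ge d_0$ be an integer, let $p\in(0,\frac12)$ be arbitrary, and let $n\ge n_0(\varepsilon,d,p)$. If $\phi_{\mathcal G}>d-1$, then*
$$P_1(\mathcal G)\ge\big(1-f_1(d)\big)^{(1+\varepsilon)n}.$$

The proofs are in Appendices A.4 and A.5. None of the bounds restricts the maximum degree.

**Corollary 2 (Hardest Graph).** *If (3) holds and $n>3d^2+2d$, then*
$$\big(1-f_1(d)\big)^n\le\min_{\mathcal G:\ \phi_{\mathcal G}>d-1/3}P_1(\mathcal G)\le P_1(K_{d,n-d})\le\big(1-f_1(d)\big)^{n-d}.$$

*Proof.* Use Theorem 2(b), Fact 1, and (1) with $r$ a hub. ∎

**Tightness of the Bounds.** The function $x\mapsto1-(1-f_1(d))^x$ is concave and vanishes at zero. Corollary 2 therefore determines the worst error probability within a factor $1-d/n$. The same graph shows that the exponent in Theorem 2(c) is optimal up to the factor $1+\varepsilon$, at every noise level.

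For fixed $p$ we have $f_1(k)=\Theta(\theta^k/\sqrt k)$, so $\theta^{3k/2}=o(f_1(k))$. Thus each factor in Theorem 2(a) matches the corresponding factor in (1) up to a lower-order term. This shows that Corollary 1 is essentially the best necessary condition in terms of $|\mathcal E|$.

**Corollary 3 (Fewest Edges).** *Fix $p$ and $\varepsilon\in(0,1)$. The least number of edges of a graph with $P_1(\mathcal G)\ge1-\varepsilon$ is*
$$\frac n2\,\Psi^{-1}\!\Big(\frac{-\log(1-\varepsilon)}n\Big)+o(n)\;=\;\frac n{2I}\Big(\log n-\tfrac12\log\log n+O(1)\Big).$$

### 3.3 Illustration

For a tree, taking $\mathcal T=\mathcal G$ in (2) gives the exact value $(1-p)^{n-1}$.

The table below gives lower bounds on the minimax error for all regular graphs with $n=1024$ and $p=0.1$. The Fano term $g_1$ of Lee et al. is negative in each case.

| Degree | Assouad bound of Lee et al. | Theorem 1 |
|---|---|---|
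| 5 or 6 | 0.0085 | 0.999 |
| 7 or 8 | 0.0027 | 0.938 |
| 9 or 10 | 0.00089 | 0.598 |

The degrees come in pairs because $f_1(2k)=f_1(2k-1)$. For this reason, the graphs that we construct for Corollary 3 mix two consecutive odd degrees.

## 4 Regime II: Edge and Node Observations

### 4.1 Minimax Lower Bound

The product bound holds for a much larger class of experiments. A *measurement* consists of a nonempty set $J\subseteq\mathcal V$ and a function $h:\mathcal Y\to\{-1,1\}$ that depends only on the coordinates in $J$. It returns $h(y^*)$, flipped independently with probability $p$.

A *scheme with budgets* $b=(b_1,\dots,b_n)$ chooses measurements one at a time, using everything seen so far, and then outputs a labeling. In every run, node $i$ may belong to at most $b_i$ of the sets $J$. Observing the edges of $\mathcal G$ gives a scheme with $b_i=\Delta_i$.

**Theorem 3.** *Every scheme with budgets $b$ and access to $c$ returns $y^*$ with probability at most $\prod_i(1-f_2(b_i))$. Measuring each label $y_i^*$ alone $b_i$ times attains this value. In particular, for every graph and all $p,q$,*
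$$P_2(\mathcal G)\le\prod_{i\in\mathcal V}\big(1-f_2(\Delta_i)\big).$$

**Corollary 4 (Necessary Condition).** *If $P_2(\mathcal G)\ge1-\varepsilon$, then $qn\,\Psi(2|\mathcal E|/n)\le-\log(1-\varepsilon)$.*

*Proof.* Each of the two values of $c_i$ has probability at least $q$ under either label, so $f_2(k)\ge2qf_1(k)$. Also $2f_1(k)\ge-\log(1-f_1(k))\ge\Psi(k)$, and $\Psi$ is convex (Lemma 1). Now apply Theorem 3 and Jensen's inequality. ∎

For fixed $p$ and $q$, node observations therefore save at most $O(n)$ of the edges required in Corollary 3.

**Remark 2.** Take $q=\frac12$ and let the measurements be parities. Theorem 3 then says that a binary linear code with $n$ generators of weight at most $t$ is decoded correctly with probability at most $(1-f_1(t))^n$. For fixed $p$, reliable decoding thus needs $t\ge(1-o(1))\log n/I$. Since $\beta\ge2I$, this improves by a factor of at least two, for linear codes, the bound $(1-o(1))\log n/\beta$ that Mazumdar et al. (2014, Theorem 8) proved for general update-efficient codes.

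### 4.2 Maximum Likelihood Estimator

**Theorem 4.** *Fix $q<\frac12$. Theorem 2 holds with $P_2,f_2$ in place of $P_1,f_1$, with two changes. The constants $C_0,d_0,n_0$ may depend on $q$, and the right-hand sides in (a) and (b) are multiplied by $1-\theta_q^{n/4}$. In particular, under (3) and $\phi_{\mathcal G}>d-\frac13$,*
$$P_2(\mathcal G)\ge\big(1-\theta_q^{n/4}\big)\big(1-f_2(d)\big)^n.$$

The additional factor pays for the global sign. Lee et al. noted that their guarantee can deteriorate as $p$ decreases. The bound above is monotone in $p$.

### 4.3 Illustration

On $K_{d,n-d}$, we can trust the node observations at the hubs and then decode each leaf separately. Together with Theorem 3, this gives, for all $d,p,q$,
$$(1-q)^d\big(1-f_2(d)\big)^{n-d}\le P_2(K_{d,n-d})\le\big(1-f_2(d)\big)^{n-d}.$$
For the star graph, where $d=1$, the success probability is therefore $(1-p\wedge q)^{n-1}$ up to a factor $1-q$.

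## 5 Concluding Remarks

The single-node error governs both ends of the problem. Evaluated at the degrees, it bounds the success of every algorithm on every graph. Evaluated at the rounded-up Cheeger constant, it describes the worst case, which $K_{d,n-d}$ essentially attains.

Two questions remain. When (3) fails, we identify the worst exponent only up to a factor that tends to one as $d\to\infty$, and we do not know whether Theorem 2(b) still holds. In the same range, we do not determine the best exponent among graphs of maximum degree $d$.

## A Supplementary Material

### A.1 Preliminaries

We write $f=f_2$, which includes $f_1$ as the case $q=\frac12$.

**Fact 1.** *If $n>2d$, then $d-d^2/(n-2d)\le\phi_{K_{d,n-d}}\le d$.*

*Proof.* A single leaf gives the upper bound. If $S$ has $a$ hubs and $b$ leaves, with $a+b\le n/2$, then
$$\partial S=d|S|+a(n-2d-2b).$$
The last term is at least $-2a(d-a)\ge-d^2/2$, and it is negative only if $|S|>n/2-d$. ∎

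**Lemma 1.** *(i) The function $f$ is nonincreasing, and $f(k+j)\ge\theta^je^{-\beta\sqrt j/2}f(k)$ for all $k,j\ge0$.*

*(ii) The function $\Psi$ is convex, and $\Psi(k)\le-\log(1-f_1(k))$ for all integers $k\ge1$. Moreover, $\Psi(x+\eta)\le e^{-\delta^2\eta/2}\Psi(x)$ for $\eta\ge0$. For fixed $p$, $f_1(k)=\Theta(\theta^k/\sqrt k)$.*

*Proof.* (i) Extra copies can be ignored, so $f$ is nonincreasing. Applying $a\wedge b=\sqrt{ab}\,e^{-|\log(a/b)|/2}$ to each outcome gives
$$f(k)=\tfrac12\theta_q\theta^k\;\mathbb E\exp\Big(-\tfrac12\big|\beta_q\sigma_0+\beta(\sigma_1+\dots+\sigma_k)\big|\Big),$$
where the $\sigma_i$ are independent uniform signs. In the formula for $f(k+j)$, separate the last $j$ signs by the triangle inequality. Then use independence, Jensen's inequality and $\mathbb E|\sigma_1+\dots+\sigma_j|\le\sqrt j$.

(ii) The majority of $2k-1$ copies remains a maximum likelihood decision after one more copy, so $f_1(2k)=f_1(2k-1)$. Two more copies change the majority only if its margin is one and both oppose it. Hence
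$$a_k:=f_1(2k-1)-f_1(2k+1)=\delta\binom{2k-1}k\big(p(1-p)\big)^k,\qquad\frac{a_{k+1}}{a_k}=\frac{2k+1}{2k+2}\,\theta^2.$$
Thus $f_1(2k-1)=\sum_{j\ge k}a_j$ is convex in $k$, has order $\theta^{2k}/\sqrt k$ for fixed $p$, and satisfies $f_1(2k+1)\le\theta^2f_1(2k-1)$.

The map $x\mapsto-\log(1-x)$ is increasing, convex and zero at zero. Therefore $\Psi$ is convex and $\Psi(2k+1)\le\theta^2\Psi(2k-1)$. It follows that $\Psi'\le-\frac{\delta^2}2\Psi$ on each linear piece, and that $\Psi(2k)\le\Psi(2k-1)=-\log(1-f_1(2k))$. ∎

We use Harris's inequality in the following form. For finitely many increasing events of independent real random variables, the probability of the intersection is at least the product of the probabilities.

We also need Talagrand's positivity principle. For $y,y'\in\mathcal Y$, let $R=y^\top y'/n$. For a probability measure $\nu$ on $\mathcal Y$ and a function $g:\mathcal Y\to\mathbb R$, let $\nu_g$ be the probability measure proportional to $\nu e^g$.

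**Lemma 2 (Panchenko, 2007, Theorem 1, applied to the points $y/\sqrt n$).** *For every $\eta>0$ there is $v=v(\eta)$ with the following property. For each $n$ there is a random function $g$ on $\mathcal Y$, which is a mixture of centered Gaussian processes with variances at most $v^2$, such that*
$$\mathbb E\,\nu_g^{\otimes2}(R\le-\eta)\le\eta\qquad\text{for every probability measure }\nu.$$

The Gaussian maximal inequality gives $\mathbb E\max_y|g(y)|\le v\sqrt{2(n+1)\log2}$.

### A.2 Proof of Theorems 1 and 3

Let $w(s|t)=1-p$ if $s=t$, and $w(s|t)=p$ otherwise. For $F:\mathcal Y\to[0,\infty)$, put $M(F)=\max_yF(y)$. Given a functional $\Gamma$ on such functions and a measurement $h$, define
$$(T_h\Gamma)(F)=\sum_{s=\pm1}\Gamma\big(F(\cdot)\,w(s|h(\cdot))\big).$$
Write $T_i$ for the operator of $h(y)=y_i$. These operators commute and preserve pointwise inequalities between functionals. Evaluating both summands at a maximizer of $F$ shows that $M\le T_hM$.

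**Lemma 3.** *If $h$ depends only on the coordinates in $J$, then $T_hM\le\big(\prod_{i\in J}T_i\big)M$.*

*Proof.* Fix $F$, and choose maximizers $y^+,y^-$ such that
$$(T_hM)(F)=F(y^+)\,w(1|h(y^+))+F(y^-)\,w(-1|h(y^-)).$$
If $h(y^+)=h(y^-)$, the two weights sum to one, so this is at most $M(F)$.

Otherwise, $y_i^+\ne y_i^-$ for some $i\in J$. Then there is a sign $\sigma$ with $y_i^+=\sigma h(y^+)$ and $y_i^-=\sigma h(y^-)$. Hence
$$(T_hM)(F)=F(y^+)\,w(\sigma|y_i^+)+F(y^-)\,w(-\sigma|y_i^-)\le(T_iM)(F).$$
Both $M$ and $T_iM$ are at most $\big(\prod_{j\in J}T_j\big)M$. ∎

Let $V_b=\big(\prod_iT_i^{b_i}\big)M$. If $F$ is a prior, then $V_b(F)$ is the optimal success probability when each label $y_i^*$ is measured alone $b_i$ times.

**Lemma 4.** *For every $F\ge0$ and every scheme with budgets $b$,*
$$\sum_yF(y)\,\mathbb P(\text{the scheme outputs }y\mid y^*=y)\le V_b(F).$$

*Proof.* By fixing its private randomness, we may assume that the scheme is deterministic. We use induction on $\sum_ib_i$. If the scheme stops at once, the left-hand side is at most $M(F)\le V_b(F)$.

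Otherwise, let $(J,h)$ be its first measurement, and let $b'=b-\mathbf 1_J$. After outcome $s$, it continues as a scheme with budgets $b'$ for the weights $F(\cdot)w(s|h(\cdot))$. By induction, commutativity and Lemma 3, the left-hand side is at most
$$(T_hV_{b'})(F)=\Big(\prod_iT_i^{b_i'}\,T_hM\Big)(F)\le V_b(F).\qquad∎$$

For Theorem 3, apply Lemma 4 separately for each value of $c$, with $F_c(y)=2^{-n}\mathbb P(c\mid y)$. The sum $\sum_cV_b(F_c)$ is the optimal success probability for $n$ independent one-bit problems. It equals $\prod_i(1-f_2(b_i))$.

For Theorem 1, put $x_t=y_u^*y_v^*$ for each edge $t=uv$ of $\mathcal T$. These $n-1$ bits are independent and uniform, and recovering them is equivalent to recovering $\pm y^*$. For $ij\in\mathcal E$, the product $y_i^*y_j^*$ is the product of the $x_t$ along the path from $i$ to $j$ in $\mathcal T$. So $x_t$ enters exactly $\partial S_t$ observations, and Lemma 4 applied to $x$ gives (2). Taking $\mathcal T$ to be the star centered at $r$ gives (1). ∎

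### A.3 Proof of Corollary 1

Choose $r$ of maximum degree, so that the other nodes have average degree at most $x=2|\mathcal E|/n$. By (1), Lemma 1(ii) and Jensen's inequality,
$$-\log P_1\ge\sum_{i\ne r}\Psi(\Delta_i)\ge(n-1)\Psi(x).$$

Let $k\le x+2$ be the least odd integer with $k\ge x$. Since $f_1(0)=\frac12$, Lemma 1(i) gives $\Psi(x)\ge f_1(k)\ge\frac12e^{-kI-\beta\sqrt k/2}$. Therefore $kI+\beta\sqrt k/2\ge\log n-O(1)$. On $[p_0,\frac12)$ we have $\beta^2=O(I)$ and $I=O(1)$, so $xI\ge\log n-O(\sqrt{\log n})$. ∎

### A.4 Proof of Theorems 2 and 4, Parts (a) and (b)

Assume (3) and $\phi_{\mathcal G}>d-1$, with $C_0$ sufficiently large in terms of $q$. In Regime I we set $q=\frac12$. Then $d$ is large, all degrees are at least $d$, and $\theta^d\le d^{-C_0/2}$.

**Lemma 5.** *Under (3), $f(d)-f(d+2)\ge d\,\theta^{3d/2}$.*

*Proof.* By (3), $\beta_q/\beta\le\beta_q/(2\delta)\le\sqrt d/2$. So there is an integer $k$ with $|\beta_q+(2k-d)\beta|\le\beta$ and $|2k-d|\le\sqrt d$. Consider the event that the node observation is $+1$ and exactly $k$ of the $d$ copies are $+1$. Let $a\ge b$ be its probabilities under the two labels. Then $b\ge ap/(1-p)$, and Stirling's formula gives
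$$a\ge\sqrt{ab}=\frac{\theta_q}2\binom dk2^{-d}\theta^d\ge\frac{C\theta_q\theta^d}{\sqrt d}$$
for a universal $C>0$.

Given two more copies, reverse the optimal decision if this event occurs and both new copies oppose the decision. This lowers the error by
$$\tfrac12\big[b(1-p)^2-ap^2\big]\ge\tfrac12ap\delta\ge\frac{C\theta_q\theta^{d+2}}{8d},$$
where we used $p\ge\theta^2/4$ and $\delta\ge d^{-1/2}$. Since $\theta^{d/2-2}\le\theta^{d/4}\le d^{-C_0/8}$, this is at least $d\theta^{3d/2}$ for large $C_0$. ∎

Let $\mathcal S_i$ be the family of connected sets $S\ni i$ with $|S|\le n/2$.

**Lemma 6.** *For every node $i$ and every $k\ge d$,*
$$\sum_{S\in\mathcal S_i:\ \partial S\ge2k-2}\theta^{\partial S}\le\theta^{3k/2}.$$

*Proof.* Keep each edge independently with probability $1/d$. The component of $i$ equals $S\in\mathcal S_i$ if a fixed spanning tree of $S$ is kept and no boundary edge is kept. Since $|S|\le2\,\partial S/d$, this has probability at least
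$$d^{-|S|}(1-1/d)^{\partial S}\ge\exp\Big(-\frac{2\log d+2}{d}\,\partial S\Big)\ge\theta^{\partial S/10},$$
where the last step uses (3). For different $S$ these events are disjoint, so $\sum_{S\in\mathcal S_i}\theta^{\partial S/10}\le1$. The sum in the lemma is thus at most $\theta^{0.9(2k-2)}\le\theta^{3k/2}$. ∎

**Reduction to connected sets.** Index the observations by $a$, and let $\chi_a(y)$ be the noiseless value of observation $a$. Let $\xi_a=1$ if it is correct and $\xi_a=-1$ otherwise. Put $\beta_a=\beta$ for edges and $\beta_a=\beta_q$ for nodes.

Break likelihood ties by maximizing $\sum_a\gamma_a\chi_a(y)$, where the $\gamma_a$ are independent standard Gaussians. This rule is Bayes optimal. By symmetry, we may assume that $y^*$ is the all-ones vector.

Let $D(S)$ be the set of observations whose noiseless value changes when $S$ is flipped. The truth beats that flip on the event
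$$E_S=\Big\{\Big(\sum_{a\in D(S)}\beta_a\xi_a,\ \sum_{a\in D(S)}\gamma_a\Big)>(0,0)\text{ lexicographically}\Big\}.$$
Each $E_S$ is increasing in $(\xi,\gamma)$. We have $\mathbb P(E_{\{i\}})=1-f(\Delta_i)$, and the Chernoff bound with exponent $\frac12$ gives
$$\mathbb P(E_S^c)\le\theta^{\partial S}\theta_q^{|S|}.$$

The set $D(S)$ is the disjoint union of the sets $D(S')$ over the components $S'$ of $S$. Let $E$ be the intersection of the $E_S$ over connected $S$ with $|S|\le n/2$. Then $E$ implies $E_S$ whenever $1\le|S|\le n/2$.

In Regime I we have $D(S)=D(S^c)$, so $P_1\ge\mathbb P(E)$. In Regime II,
$$\sum_{|S|>n/2}\mathbb P(E_S^c)\le\theta_q^{n/2}\big(1+\theta^{d-1}\big)^n\le\theta_q^{n/4}$$
for large $C_0$, so Harris's inequality gives $P_2\ge(1-\theta_q^{n/4})\,\mathbb P(E)$. It remains to bound $\mathbb P(E)$.

**Part (a).** Assign each connected $S$ with $|S|\le n/2$ to a node $i\in S$ of least degree. If $2\le|S|\le\Delta_i-1$, then, because the graph is simple,
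$$\partial S\ge|S|(\Delta_i-|S|+1)\ge2\Delta_i-2.$$
If $|S|\ge\Delta_i$, then $\partial S\ge2|S|\ge2\Delta_i$. By Lemma 6, the events assigned to $i$ all hold with probability at least $1-f(\Delta_i)-\theta^{3\Delta_i/2}$. Harris's inequality completes the proof.

**Part (b).** Now $\phi_{\mathcal G}>d-\frac13$. Let $A=\{i:\Delta_i\le d+1\}$. A connected triple in $A$ would have boundary at most $3d-1<3\phi_{\mathcal G}$, which is impossible since $n\ge6$. An adjacent pair in $A$ has boundary greater than $2d-\frac23$, so both of its nodes have degree $d+1$. Thus the components of $A$ are single nodes and such pairs.

For a single node, $\mathbb P(E_{\{i\}})\ge1-f(d)$. For a pair, the probability of $E_{\{i\}}\cap E_{\{j\}}\cap E_{\{i,j\}}$ is the optimal probability of recovering these two labels when all others are known. Ignoring the edge $ij$ shows that it is at least $(1-f(d))^2$.

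Every remaining connected set of size at most $n/2$ lies in $\mathcal S_i$ for some $i\notin A$. Members of $\mathcal S_i$ with at least two nodes have boundary at least $2d-2$. By Lemmas 6 and 5,
$$\mathbb P\Big(\bigcap_{S\in\mathcal S_i}E_S\Big)\ge1-f(d+2)-\theta^{3d/2}\ge1-f(d).$$
Harris's inequality, applied over the components of $A$ and the nodes outside $A$, gives $\mathbb P(E)\ge(1-f(d))^n$. ∎

### A.5 Proof of Theorems 2 and 4, Part (c)

The next lemma compares the graph with $k$ direct measurements of each label.

**Lemma 7.** *Fix $p$, $q\in(0,\frac12]$, $m\in(0,1)$, $\phi>0$ and an integer $0\le k\le e^{-6\beta/m}\phi$. Uniformly over graphs with $\phi_{\mathcal G}\ge\phi$,*
$$\log P_2(\mathcal G)\ge\frac n{1-m}\log\big(1-f(k)\big)-o(n).$$

*Proof.* **Interpolation.** Let $a$ range over the edges and over $k$ copies of each node. Set $\chi_a(y)=y_iy_j$ for an edge $ij$, and $\chi_a(y)=y_i$ for a copy of $i$.

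For $t\in[0,1]$, define a product law $Q_t$ for $\omega=(s,c)$ as follows. The vector $c$ is uniform on $\mathcal Y$. Each $s_a$ is a uniform sign with probability $t$ for edges and $1-t$ for copies, and is zero otherwise. For $g:\mathcal Y\to\mathbb R$, put
$$\Lambda_\omega(y)=\prod_a\big(1+\delta s_a\chi_a(y)\big)\prod_i\big(1+(1-2q)c_iy_i\big),$$
$$Z_\omega=\sum_y\Lambda_\omega(y)^{1/m}e^{g(y)},\qquad\Phi_g(t)=\log\big(2^{-n}\,\mathbb E_{Q_t}Z_\omega^m\big).$$
Let $\mu_\omega$ be the probability measure proportional to $\Lambda_\omega^{1/m}e^g$. We write $\langle\cdot\rangle_\omega$ for the average over two independent samples $y,y'$ from $\mu_\omega$.

The numbers $u_{\omega,y}=2^{-n}Q_t(\omega)\Lambda_\omega(y)$ form a joint law of observations and labels. At $t=1$ this is Regime II on $\mathcal G$. At $t=0$ it consists of $n$ independent one-bit problems. We have $e^{\Phi_0(t)}=\sum_\omega\big(\sum_yu_{\omega,y}^{1/m}\big)^m$, and
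$$\max_yu_{\omega,y}\le\Big(\sum_yu_{\omega,y}^{1/m}\Big)^m\le\big(\max_yu_{\omega,y}\big)^{1-m}\Big(\sum_yu_{\omega,y}\Big)^m.$$
Summing over $\omega$, with Hölder's inequality on the right, gives the first two of the bounds
$$\Phi_0(0)\ge n\log(1-f(k)),\qquad\Phi_0(1)\le(1-m)\log P_2,\qquad|\Phi_g-\Phi_0|\le\max|g|.\tag{4}$$
The third is immediate from the definition of $Z_\omega$.

**Derivative.** We have
$$\frac d{dt}\mathbb E_{Q_t}Z_\omega^m=\sum_{\text{edges }a}D_a-\sum_{\text{copies }a}D_a,$$
where $D_a$ is the expected change in $Z_\omega^m$ when $s_a$ changes from zero to a uniform sign.

Put $B_\pm=(1\pm\delta)^{1/m}$ and $\rho=B_-/B_+=e^{-\beta/m}$. Fix all coordinates other than $s_a$. Let $Z$ and $x$ be the values of $Z_\omega$ and $\mu_\omega(\chi_a=1)$ at $s_a=0$. Setting $s_a=\pm1$ multiplies $Z$ by
$$z_\pm=xB_\pm+(1-x)B_\mp\in[B_-,B_+].$$
The average change in $Z^m$ is therefore $Z^m\zeta(x)$, where $\zeta(x)=\frac12(z_+^m+z_-^m)-1$.

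Now $\zeta(0)=\zeta(1)=0$. Moreover, $4K\le-\zeta''\le4K\rho^{-2}$, where
$$K=\tfrac14m(1-m)(B_+-B_-)^2B_+^{m-2}.$$
Consequently,
$$K\cdot2x(1-x)\le\zeta(x)\le K\rho^{-2}\cdot2x(1-x).$$

Let $U_a=Z_\omega^m\,\mu_\omega^{\otimes2}\big(\chi_a(y)\ne\chi_a(y')\big)$. At $s_a=0$ it equals $Z^m\cdot2x(1-x)$. Setting $s_a=\pm1$ multiplies it by $z_\pm^m$ and by $B_+B_-/z_\pm^2$, and both factors lie in $[\rho,\rho^{-1}]$. Hence
$$K\rho^2\,\mathbb E_{Q_t}U_a\le D_a\le K\rho^{-4}\,\mathbb E_{Q_t}U_a.$$

Let $S=\{i:y_i\ne y_i'\}$. Exactly $\partial S$ edges and $k|S|$ copies satisfy $\chi_a(y)\ne\chi_a(y')$. Put $\pi_\omega=Q_t(\omega)Z_\omega^m/\mathbb E_{Q_t}Z_\omega^m$ and $R_-=\max\{-R,0\}$. Since $k\le\rho^6\phi$,
$$\Phi_g'(t)\ge K\rho^2\sum_\omega\pi_\omega\big\langle\partial S-\phi|S|\big\rangle_\omega\ge-K\phi n\sum_\omega\pi_\omega\langle R_-\rangle_\omega.\tag{5}$$
The last step uses $\partial S\ge\phi\min\{|S|,n-|S|\}$ and $R=1-2|S|/n$.

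**Positivity.** Fix $\eta>0$ and $t\in(0,1)$, and take $g$ from Lemma 2. The weights $\pi_\omega$ depend on $g$, so we apply that lemma to a random mixture over $\omega$, following the example in Panchenko (2007).

Let $W_\omega$ be independent positive stable variables, independent of $g$, with $\mathbb Ee^{-\lambda W_\omega}=\exp(-Q_t(\omega)\lambda^m)$. Let $\nu$ be proportional to $\sum_\omega W_\omega\Lambda_\omega^{1/m}$. Then
$$\nu_g=\sum_\omega r_\omega\mu_\omega,\qquad r_\omega=\frac{W_\omega Z_\omega}{T},\qquad T=\sum_\omega W_\omega Z_\omega.$$

Condition on $g$, and put $\tau_\omega=Q_t(\omega)Z_\omega^m$ and $\tau=\sum_\omega\tau_\omega$. The variable $W_\omega Z_\omega$ has Laplace transform $e^{-\tau_\omega\lambda^m}$, whose second derivative is at least $\tau_\omega m(1-m)\lambda^{m-2}e^{-\tau_\omega\lambda^m}$. Using $T^{-2}=\int_0^\infty\lambda e^{-\lambda T}d\lambda$, we obtain
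$$\mathbb E_W\,r_\omega^2\ge\int_0^\infty\tau_\omega m(1-m)\lambda^{m-1}e^{-\tau\lambda^m}\,d\lambda=(1-m)\pi_\omega.$$

Since $\nu$ is independent of $g$, Lemma 2 now gives
$$2\eta\ge\mathbb E\int R_-\,d\nu_g^{\otimes2}\ge\mathbb E\sum_\omega r_\omega^2\langle R_-\rangle_\omega\ge(1-m)\,\mathbb E_g\sum_\omega\pi_\omega\langle R_-\rangle_\omega.$$
Averaging (5) over $g$, integrating over $t$ and using (4), we get
$$(1-m)\log P_2\ge n\log(1-f(k))-\frac{2K\phi\eta}{1-m}\,n-2v(\eta)\sqrt{2(n+1)\log2}.$$
The error terms do not depend on the graph, and $\eta$ is arbitrary. ∎

**Proof of part (c).** We use the elementary inequality
$$1-x'\ge(1-x)^{1+4\eta}\qquad\text{for }0\le x\le x'\le\min\{(1+\eta)x,\tfrac34\}.\tag{6}$$

Suppose first that (3) holds. Lemma 5 gives $\theta^{3d/2}\le f(d)/d$, so each node factor in part (a) is at least $1-(1+1/d)f(d)$. For $d\ge8/\varepsilon$, (6) bounds their product below by $(1-f(d))^{(1+\varepsilon/2)n}$. In Regime II, the factor $1-\theta_q^{n/4}$ is absorbed once $n$ is large.

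Suppose next that $d\delta^2<C_0\log d$. Choose $m$ with $1/(1-m)=1+\varepsilon/2$. Apply Lemma 7 with $\phi=d-1$ and $k=\lfloor e^{-6\beta/m}(d-1)\rfloor$.

As $d\to\infty$, uniformly over these $p$, we have $\beta=O(\delta)$, $I=O(\delta^2)$ and $j:=d-k=O(1+\delta d)$. Thus
$$j\delta^2=O\big(d^{-1/2}\log^{3/2}d\big)\to0.$$
Lemma 1(i) gives $f(k)\le(1+o(1))f(d)$, uniformly in $p$. By (6), for all $d\ge d_0$,
$$\log P_2\ge\big(1+\tfrac34\varepsilon\big)\,n\log(1-f(d))-o(n).$$
Since $f(d)>0$, the claim follows for $n\ge n_0$. For Regime I, take $q=\frac12$ and use $P_1=2P_2$. ∎

### A.6 Proof of Corollary 3

Let $\lambda=-\log(1-\varepsilon)$ and $x_n=\Psi^{-1}(\lambda/n)$. Lemma 1(ii) gives $x_n=(\log n-\frac12\log\log n)/I+O(1)$. Together with Corollary 1, it also shows that every graph with $P_1\ge1-\varepsilon$ has $2|\mathcal E|/n\ge x_n-O(1/n)$.

For the construction, fix $\eta>0$ and put $x=x_n+\eta$. Let $k$ be the odd integer with $k\le x<k+2$. Give $\lceil n(x-k)/2\rceil$ nodes the target degree $k+2$, and the others the target degree $k$.

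For every large fixed even $D$, a random $D$-regular graph has Cheeger constant at least $D/4$ with probability tending to one (Bollobás, 1988). We may therefore start from a graph of bounded degree with Cheeger constant greater than $d-1$, where $d$ is a constant satisfying (3).

Repeatedly join two nonadjacent nodes that are both below their targets. When this stops, the nodes still below target form a clique, so there are at most $k+2$ of them. At most $(k+2)^2$ further edges bring them to their targets. The resulting graph has at most $nx/2+O(\log^2n)$ edges, and adding edges has not lowered the Cheeger constant.

The factors in Theorem 2(a) increase with the degrees, and $\theta^{3k/2}=o(f_1(k))$. Hence
$$-\log P_1\le(1+o(1))\,n\Psi(x)\le(1+o(1))\,e^{-\delta^2\eta/2}\lambda<\lambda$$
for large $n$. Since $\eta$ is arbitrary, the least number of edges is $nx_n/2+o(n)$. ∎
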